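# The Optimal Learning Rate of Graph Optimization in Decentralized Bayesian Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decentralized Bayesian learning, agents can try to learn faster by choosing their pooling weights from the posteriors they receive. The BayGO framework does so by maximizing a convergence bound built from Kullback–Leibler (KL) divergences between neighbors. We determine the best rate $R^*$ that any choice of weights can achieve on an arbitrary strongly connected network. No weight sequence exceeds $R^*$, even if it is chosen in hindsight. A decentralized rule attains $R^*$ without knowing the true parameter, using BayGO's messages and at most one neighbor per round. Its finite-time guarantee has a confidence term of optimal order. If a different neighbor may be selected for each parameter, we again find the optimal rates, and for independent agents they strictly exceed the guarantee of the min-rule. We also show that the BayGO bound cannot certify convergence, and that BayGO can converge almost surely to a wrong parameter.**

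***Index Terms*—Bayesian learning, social learning, graph optimization, learning rate, neighbor selection.**

## I. Introduction

Devices that train a model together often cannot share their data, and no single device may have enough data to identify the model. In non-Bayesian social learning, each device instead updates a posterior locally and pools it with those of its neighbors. The pooling weights determine how quickly wrong parameters lose mass.

AlShammari, Weeraddana, and Bennis [1] proposed to optimize these weights during learning. Their main theorem bounds the mass of wrong parameters in terms of divergences between neighboring posteriors, and their algorithm, BayGO, maximizes these divergences. This paper solves the underlying optimization problem: we find the largest achievable rate and a decentralized rule that achieves it.

### A. Related Works

Let $I_j(k)$ be the KL divergence between the true parameter and parameter $k$ at agent $j$. For a fixed weight matrix with eigenvector centrality $\boldsymbol v$, the learning rate is $\Pi=\min_k\sum_jv_jI_j(k)$, where $k$ ranges over the wrong parameters [2], [3], [4]. Time-varying graphs are treated in [5], and randomly chosen neighbors in [6]. In these works the weights do not depend on the data. Moreover, the best $\boldsymbol v$ depends on the unknown parameter, which is the obstacle that motivated [1].

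Other works change the pooling step. The min-rule of Mitra, Richards, and Sundaram [7] guarantees the rate $\max_jI_j(k)$ for each wrong $k$. Oukaci, Rodríguez Farrés, and Cerquides [8] match this guarantee with certain harmonic rules. They also represent nonlinear pooling by random, parameter-dependent weights, and bound its rate above by the expected largest log-likelihood ratio in the network. These are the closest earlier lower and upper bounds that we know. Under the weight constraints of [1], and for independent agents, we show that the optimum for each parameter lies strictly between them.

Scala et al. [9] observe that raising beliefs to a power produces any rate, so rates do not rank unrestricted algorithms by decision accuracy. We keep the Bayesian update and convex weights, for which the optimal rate is finite. We make no claim of improved error probability.

Several of our tools are classical. Growth rates of random monotone recursions are obtained by subadditivity in [10], and the upward drift of max-consensus under noise is studied in [11]. Balancing several objectives by an exponential potential comes from approachability and online learning [12], [13]. Acting on a preliminary estimate of the hypothesis goes back to Chernoff [14].

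### B. Contributions and Organization

- We define a rate $R^*$ and prove that no admissible weight sequence exceeds it (**Theorem 1**).
- We attain $R^*$ by changing only the neighbor selection step of BayGO. This replaces the rate in [1, Theorem 2] by the optimal positive constant, with no connectivity assumption on the selected graphs (**Theorem 2**).
- We attain the optimal rate for every wrong parameter simultaneously when neighbors are selected parameter by parameter (**Theorem 3**).
- We compare these rates with those of [2]–[8], and show that the gain can be an arbitrarily large factor on every network (**Proposition 2**).
- We identify the limitations of the BayGO bound and selection rule (**Propositions 1 and 3**).

*Paper Organization:* Section II gives the model, Section III the main results, and Section IV an exactly solvable example. Section V concludes. All proofs are in the appendix.

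*Notation:* $\Delta R$ is the set of probability vectors on a finite set $R$, and $\boldsymbol e_k$ is a unit vector. We write $\operatorname{osc}(\boldsymbol z)=\max_iz_i-\min_iz_i$ and $a_+=\max(a,0)$. Vector inequalities are entrywise, and a scalar added to a vector is added to every entry.

## II. System Model and Problem Formulation

There are $M\ge2$ agents on a strongly connected directed physical graph $\mathcal G_p$ of diameter $d$. The set $\mathcal N_i$ consists of $i$ and the agents that can transmit to $i$. Fix $\delta\in(0,1)$ and put $H=\lceil 2d/(1-\delta)\rceil$. The admissible weights are those of [1, eq. (13)]:
$$\mathcal W=\{\boldsymbol W\text{ row-stochastic}:\ W_{ii}\ge\delta,\ \ W_{ij}=0\text{ for }j\notin\mathcal N_i\}.$$

The candidate parameters are $\boldsymbol\theta_1,\dots,\boldsymbol\theta_K$. In round $t$, agent $i$ draws a sample $(\boldsymbol x_i^t,y_i^t)$, forms and transmits a posterior $\tilde{\boldsymbol\nu}_i^t$, and pools with weights $\boldsymbol W^t\in\mathcal W$:
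$$\tilde\nu_i^t(k)\propto l_i(y_i^t|\boldsymbol x_i^t,\boldsymbol\theta_k)\,\mu_i^{t-1}(k),\qquad \mu_i^t(k)\propto\prod_j\tilde\nu_j^t(k)^{W^t_{ij}}.\tag{1}$$

*Assumption 1:*

(a) Samples are i.i.d. over rounds. They may be dependent across agents.

(b) For some $k^*$ and every $i$, the conditional law of $y_i^t$ given $\boldsymbol x_i^t$ is $l_i(\cdot|\boldsymbol x_i^t,\boldsymbol\theta_{k^*})$.

(c) Likelihoods are positive, and log-likelihood ratios between parameters are at most $c$ in absolute value.

(d) The priors $\boldsymbol\mu_i^0$ are uniform.

Part (b) is [1, Definition 1], part (c) follows from [1, Assumption 3], and part (d) is the initialization used in the proof of [1, Theorem 2]. Assumption 1 is in force throughout. Define
$$\mathcal L_i^t(k)=\log\frac{l_i(y_i^t|\boldsymbol x_i^t,\boldsymbol\theta_{k^*})}{l_i(y_i^t|\boldsymbol x_i^t,\boldsymbol\theta_k)},\qquad I_i(k)=\mathbb E\,\mathcal L_i^t(k)\ge0,$$
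and note that $\mathbb E\,e^{-\mathcal L_i^t(k)}=1$. Let $\mathcal I^*=\{k:I_i(k)=0\text{ for all }i\}$. Almost surely, these parameters always have the same likelihood and posterior mass as $k^*$. The remaining parameters are called *wrong*. They form a set $\mathcal K$, assumed nonempty.

Put $\varphi_i^t(k)=\log(\mu_i^t(k^*)/\mu_i^t(k))$, and define $\tilde\varphi_i^t(k)$ in the same way from $\tilde{\boldsymbol\nu}_i^t$. As vectors indexed by $\mathcal K$,
$$\tilde{\boldsymbol\varphi}_i^t=\boldsymbol\varphi_i^{t-1}+\boldsymbol{\mathcal L}_i^t,\qquad \boldsymbol\varphi_i^t=\sum_jW_{ij}^t\tilde{\boldsymbol\varphi}_j^t,\qquad\boldsymbol\varphi_i^0=\boldsymbol 0.\tag{2}$$

The problem is to choose the weights so that $\mathrm{err}_i^t=\max_{k\in\mathcal K}\tilde\nu_i^t(k)$ decays as fast as possible. Either $\tilde\nu_i^t(k^*)$ or $\mathrm{err}_i^t$ is at least $1/K$, so
$$\frac1K\exp\Big(-\big(\min_{k\in\mathcal K}\tilde\varphi_i^t(k)\big)_+\Big)\le\mathrm{err}_i^t\le\exp\Big(-\min_{k\in\mathcal K}\tilde\varphi_i^t(k)\Big).\tag{3}$$

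## III. Distributed Learning at the Optimal Rate

### A. The Divergence-Based Rate

Theorem 2 of [1] states that, with probability $1-\zeta$ and after $O(\epsilon^{-2}\log(MK/\zeta))$ rounds,
$$\mathrm{err}_i^t<e^{-t(\Lambda_i^t-\epsilon)},\qquad\Lambda_i^t=\sum_{j\ne i}W_{ij}^tD_{\rm KL}(\tilde{\boldsymbol\nu}_i^t\|\tilde{\boldsymbol\nu}_j^t).\tag{4}$$
It assumes that positive weights are bounded below, and that the union of the selected graphs over each window of a fixed length is strongly connected [1, Assumption 1]. However, $\Lambda_i^t$ vanishes as the agents learn.

*Proposition 1:* Under [1, Assumption 1], there is a constant $\kappa>0$, independent of $t$ and $\epsilon$, such that whenever (4) holds, its right-hand side is at least $\min(1,\kappa\epsilon)$.

*Proof:* See Appendix A. □

Thus (4) does not certify any decay, and a different quantity is needed.

### B. The Optimal Learning Rate

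Define $T:\mathbb R^M\to\mathbb R^M$ by
$$T(\boldsymbol z)_i=\delta z_i+(1-\delta)\max_{j\in\mathcal N_i}z_j=\max_{\boldsymbol W\in\mathcal W}(\boldsymbol{Wz})_i.$$
For $\boldsymbol\lambda\in\Delta\mathcal K$, let $\xi_i^t=\langle\boldsymbol\lambda,\boldsymbol{\mathcal L}_i^t\rangle$ and
$$\boldsymbol Z^0=\boldsymbol 0,\qquad\boldsymbol Z^t=T(\boldsymbol Z^{t-1}+\boldsymbol\xi^t).\tag{5}$$
Set
$$h(\boldsymbol\lambda)=\lim_{t\to\infty}\frac{\mathbb E Z_i^t}{t},\qquad R^*=\min_{\boldsymbol\lambda\in\Delta\mathcal K}h(\boldsymbol\lambda).$$
Lemma 2 in the appendix shows that the limit exists and does not depend on $i$, that the minimum is attained, and that $0<R^*\le c$.

*Theorem 1:* Let $\zeta\in(0,1)$. With probability at least $1-\zeta$, simultaneously for all weight sequences in $\mathcal W$, all agents $i$, and all $t\ge1$,
$$\mathrm{err}_i^t\ge\frac1K\exp\left(-tR^*-4cH-c\sqrt{2t\log\frac{t(t+1)}\zeta}\right).$$

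*Proof:* See Appendix B. □

The theorem covers weights chosen with knowledge of the true parameter and of all future samples.

### C. Decentralized Graph Optimization

Agent $i$ *listens to* $j\in\mathcal N_i$ if its row of $\boldsymbol W^t$ is $\delta\boldsymbol e_i+(1-\delta)\boldsymbol e_j$. For $i\ne r$, let $\pi_r(i)$ be the predecessor of $i$ on a fixed shortest path from $r$, and let $\pi_r(r)=r$. An *$r$-slot* consists of $H$ consecutive rounds in which every agent $i$ listens to $\pi_r(i)$.

**Algorithm 1: Rate-Optimal Neighbor Selection**

The input is a nondecreasing sequence of integers $Q_m\ge2$. Update (1) runs in every round and is never reset. Epoch $m=1,2,\dots$ has three stages.

1. **Synchronization.** Run $2^m$ $1$-slots.
2. **Probing.** For $r=1,\dots,M$ in turn, run $2^m$ $r$-slots. Agent $i$ lets $\hat{\mathcal I}_i$ be the set of $k$ for which $\mu_i(k)$ was multiplied by the largest factor over this whole stage, and puts $\hat k_i=\min\hat{\mathcal I}_i$.
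3. **Selection.** Run $(M+1)2^m$ *blocks*, each consisting of one $1$-slot followed by $(Q_m-1)H$ *greedy rounds*. In a greedy round, agent $i$ listens to the $j\in\mathcal N_i$ that minimizes
$$\sum_{k\notin\hat{\mathcal I}_i}\left(\frac{\tilde\nu_j^t(k)}{\tilde\nu_j^t(\hat k_i)}\right)^{\eta_m},\qquad\eta_m=\frac1{cHQ_m^2},\tag{6}$$
with ties broken by index.

The only messages are the posteriors $\tilde{\boldsymbol\nu}_j^t$, as in BayGO. An agent needs the round number, the constants $c,\delta,M,H$, and its own predecessors in $\mathcal G_p$. It needs no knowledge of the other agents' likelihoods or data distributions.

The analysis uses the average Bhattacharyya distance
$$\beta=\min_{k\in\mathcal K}\frac1M\sum_j-\log\mathbb E\,e^{-\mathcal L_j^1(k)/2},$$
which is positive by Jensen's inequality. We can now state the main theorem.

*Theorem 2:*

(a) Let $\epsilon\in(0,c]$, and run Algorithm 1 with $Q_m=Q=\lceil20c/\epsilon\rceil$. For every $\zeta\in(0,1)$, with probability at least $1-\zeta$,
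$$\max_i\max_{k\notin\mathcal I^*}\tilde\nu_i^t(k)<e^{-t(R^*-\epsilon)}\qquad\text{for all }t\ge N(\zeta),$$
where
$$N(\zeta)=Q^2\left[\Big(1+\frac8\beta\Big)\log\frac{4K}\zeta+4MH\Big(\log_2Q+\frac{12c}\beta\Big)+QH\log(K-1)\right].\tag{7}$$

(b) With $Q_m=m+1$, almost surely $-t^{-1}\log\mathrm{err}_i^t\to R^*$ for every agent $i$.

*Proof:* See Appendix C. □

By Theorem 1, no larger constant can replace $R^*$, for any network or likelihood model.

### D. Parameter-Wise Neighbor Selection

The rules in [7], [8] can favor different neighbors for different parameters. To allow the same freedom, replace the pooling step in greedy rounds by
$$\mu_i^t(k)\propto\tilde\nu_i^t(k)^\delta\,\min_{j\in\mathcal N_i}\left(\frac{\tilde\nu_j^t(k)}{\tilde\nu_j^t(\hat k_i)}\right)^{1-\delta}.\tag{8}$$
The minimum is borrowed from [7]. Here, unlike in [7], the pooled belief is the prior of the next Bayesian update.

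*Theorem 3:* Run Algorithm 1 with (8).

(a) With $Q$ as in Theorem 2(a), with probability at least $1-\zeta$, we have $\tilde\nu_i^t(k)<e^{-t(h(\boldsymbol e_k)-\epsilon)}$ for all $i$, all $k\in\mathcal K$, and all $t\ge N(\zeta)$. The last term of (7) may be omitted.

(b) With $Q_m=m+1$, almost surely $-t^{-1}\log\tilde\nu_i^t(k)\to h(\boldsymbol e_k)$ for all $i$ and all $k\in\mathcal K$.

(c) Each coordinate $k$ obeys (2) with its own matrices $\boldsymbol W^t(k)\in\mathcal W$. Every rule with this property satisfies $\limsup_t\tilde\varphi_i^t(k)/t\le h(\boldsymbol e_k)$ almost surely.

*Proof:* See Appendix D. □

### E. Comparison With Earlier Rates

By the minimax theorem, optimizing $\Pi$ over all probability vectors $\boldsymbol v$ gives
$$\Pi^*=\max_{\boldsymbol v}\min_{k\in\mathcal K}\sum_jv_jI_j(k)=\min_{\boldsymbol\lambda\in\Delta\mathcal K}\max_j\langle\boldsymbol\lambda,\boldsymbol I_j\rangle.$$
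Call $\boldsymbol\lambda$ *degenerate* if one fixed agent $r$ satisfies $\xi_r^1=\max_j\xi_j^1$ almost surely.

*Proposition 2:*

(a) For every $\boldsymbol\lambda\in\Delta\mathcal K$,
$$\max_j\mathbb E\xi_j^1\ \le\ h(\boldsymbol\lambda)\ \le\ \mathbb E\max_j\,(1-\delta)\sum_{t\ge1}\delta^{t-1}\xi_j^t\ \le\ \mathbb E\max_j\xi_j^1.\tag{9}$$
The middle inequality is an equality on the complete graph. The other two are strict if and only if $\boldsymbol\lambda$ is not degenerate.

(b) Weights that are independent of the data satisfy $\limsup_t-t^{-1}\log\mathrm{err}_i^t\le\Pi^*$ almost surely. In contrast, $R^*\ge\Pi^*$, with strict inequality if no $\boldsymbol\lambda$ is degenerate.

(c) Suppose that the agents' samples are independent. Then, for every $k\in\mathcal K$,
$$\max_jI_j(k)<h(\boldsymbol e_k)<\mathbb E\max_j\mathcal L_j^1(k).$$
If also $c\le1/2$, then $h(\boldsymbol e_k)\ge\max_jI_j(k)/(2^{13}cH)$.

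*Proof:* See Appendix E. □

The outer quantities in (c) are the guarantee of [7] and the upper bound of [8]. For independent agents, Theorem 3 therefore exceeds the min-rule guarantee for every $K$. Theorem 2 does so for $K=2$, where $R^*=h(\boldsymbol e_k)$. On any fixed network, the ratio to that guarantee tends to infinity as $c\to0$.

## IV. Numerical Evaluation

*Setup:* Take three agents on the complete graph, with $\delta=1/2$ and $K=2$. There are no inputs. The labels are independent bits, equal to $1$ with probability $0.1$ under the true parameter and $0.15$ under the wrong one. Thus $\mathcal L_i^t=-a$ if $y_i^t=1$ and $\mathcal L_i^t=b$ otherwise, where $a=\log(3/2)$ and $b=\log(18/17)$.

*Proposition 3:* In this example, the following hold.

(a) Under BayGO's rule [1, eq. (14)], in which each agent listens to a neighbor of largest KL divergence, all posteriors converge almost surely to the wrong parameter.

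(b) $R^*=0.0537\ldots$

(c) There is $C>0$ such that, for all small $\epsilon$, any weight rule and threshold $N(\zeta)$ satisfying the probability guarantee of Theorem 2(a) obey $\liminf_{\zeta\to0}N(\zeta)/\log(1/\zeta)\ge C\epsilon^{-2}$.

*Proof:* See Appendix F. □

Part (c) shows that the order $\epsilon^{-2}\log(1/\zeta)$ in (7) cannot be improved. Table I lists values computed from closed forms.

**Table I. Growth rate of the log-odds of the true parameter**

| Method or bound | Rate |
|---|---|
| BayGO [1] | −0.0058 |
| Any fixed weight matrix [2], [3] | 0.0109 |
| Min-rule guarantee [7] | 0.0109 |
| Algorithm 1 with $Q_m=m+1$ (optimal) | **0.0537** |
| Upper bound of [8] | 0.0567 |

*Effect of Data-Dependent Selection:* BayGO overweights rare labels, and here the rare label favors the wrong parameter. Algorithm 1 uses the same selection effect in favor of the parameter found by probing. Its rate even exceeds the rate $0.0327$ of the centralized Bayesian posterior. In line with [9], rate-optimal beliefs should not be read as calibrated probabilities.

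## V. Conclusion

We determined the optimal learning rate for the graph optimization problem of [1], and attained it by a decentralized rule that listens to at most one neighbor per round. We did the same for parameter-wise selection. Two questions remain open. One is whether the term of order $\epsilon^{-3}\log(K-1)$ in (7) is necessary when $K>2$. The other is whether the optimal rate can be attained together with the centralized error exponent.

## Appendix

### A. Proof of Proposition 1

By [5, Lemma 1], there are constants $C_0$ and $\rho<1$, and probability vectors $\boldsymbol\phi^\tau$, such that $|[\boldsymbol W^t\cdots\boldsymbol W^\tau]_{ij}-\phi_j^\tau|\le C_0\rho^{t-\tau}$ for all $t\ge\tau$. Unrolling (2) shows that $w_k=\tilde\varphi_j^t(k)-\tilde\varphi_i^t(k)$ satisfies
$$|w_k|\le C_1:=2c+2cMC_0/(1-\rho).$$
Also, $w_k=0$ on $\mathcal I^*$ and $\tilde\nu_j^t(k)\propto\tilde\nu_i^t(k)e^{-w_k}$. Using $\log x\le x-1$,
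$$D_{\rm KL}(\tilde{\boldsymbol\nu}_i^t\|\tilde{\boldsymbol\nu}_j^t)\le\sum_k\tilde\nu_i^t(k)\,(w_k+e^{-w_k}-1)\le Ke^{C_1}\mathrm{err}_i^t.$$
If $\Lambda_i^t\le\epsilon$, the right-hand side of (4) is at least $1$. Otherwise it exceeds $\mathrm{err}_i^t\ge\epsilon e^{-C_1}/K$. □

### B. Proof of Theorem 1

Let $\boldsymbol A_r$ be the weight matrix of an $r$-slot.

*Lemma 1:* We have $[\boldsymbol A_r^H]_{ir}\ge1/2$ for all $i$ and $r$. Moreover, let $\boldsymbol u^t=\boldsymbol W^t(\boldsymbol u^{t-1}+\boldsymbol\xi^t)$, where $\boldsymbol W^t\in\mathcal W$ and $\|\boldsymbol\xi^t\|_\infty\le c$. In each round, $\max_iu_i$ rises by at most $c$ and $\min_iu_i$ falls by at most $c$. Over a slot,
$$\operatorname{osc}(\boldsymbol u^{t+H})\le\tfrac12\operatorname{osc}(\boldsymbol u^t)+2cH.$$

*Proof:* The Markov chain with matrix $\boldsymbol A_r$ is absorbed at $r$ in expected time at most $d/(1-\delta)\le H/2$. Markov's inequality gives the first claim. The second holds because $\boldsymbol W^t$ is stochastic. For the third, $\|\boldsymbol u^{t+H}-\boldsymbol A_r^H\boldsymbol u^t\|_\infty\le cH$, and each entry of $\boldsymbol A_r^H\boldsymbol u^t$ is $u_r^t/2$ plus half of a convex combination of the entries of $\boldsymbol u^t$. □

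The map $T$ is monotone and commutes with adding a constant. Hence it is nonexpansive in the sup norm. Also, $T(\boldsymbol z)\ge\boldsymbol{Wz}$ for every $\boldsymbol W\in\mathcal W$, and in particular $T(\boldsymbol z)\ge\boldsymbol z$.

*Lemma 2:* We have $\operatorname{osc}(\boldsymbol Z^t)\le4cH$ for all $t$. The function $h$ is well defined and continuous, with $0<\max_j\langle\boldsymbol\lambda,\boldsymbol I_j\rangle\le h(\boldsymbol\lambda)\le c$. If $Y$ is $\min_iZ_i^n$ or $\max_iZ_i^n$, then for all real $\gamma$,
$$|\mathbb EY-nh(\boldsymbol\lambda)|\le4cH,\qquad\mathbb E\,e^{\gamma(Y-\mathbb EY)}\le e^{\gamma^2c^2n/2}.\tag{10}$$

*Proof:* For $t\le H$, the oscillation is at most $2cH$. For any $t$, let $r$ maximize $Z_r^t$. Comparison with an $r$-slot gives
$$Z_r^t-\tfrac12\operatorname{osc}(\boldsymbol Z^t)-cH\le Z_i^{t+H}\le Z_r^t+cH,$$
and the oscillation bound follows by induction.

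Let $\boldsymbol Z'$ be the result of running (5) from $\boldsymbol0$ on the samples of rounds $t+1,\dots,t+n$. Then
$$\min_iZ_i^t+\boldsymbol Z'\le\boldsymbol Z^{t+n}\le\max_iZ_i^t+\boldsymbol Z'.$$
Hence $\mathbb E\min_iZ_i^n$ is superadditive and $\mathbb E\max_iZ_i^n$ is subadditive. They differ by at most $4cH$. By Fekete's lemma, they have a common growth rate $h$, and $nh$ lies between them.

Nonexpansiveness gives $h\le c$ and $|h(\boldsymbol\lambda)-h(\boldsymbol\lambda')|\le c\|\boldsymbol\lambda-\boldsymbol\lambda'\|_1$. From $T(\boldsymbol z)\ge\boldsymbol z$ we get $h(\boldsymbol\lambda)\ge\max_j\langle\boldsymbol\lambda,\boldsymbol I_j\rangle$, which is positive by the definition of $\mathcal K$.

Finally, changing the samples of one round changes $Y$ by at most $2c$. A function of $n$ independent variables with differences bounded by $D$ has centered moment generating function at most $e^{\gamma^2nD^2/8}$ [15, Section 6.1]. This completes (10). □

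Let $\boldsymbol\lambda$ minimize $h$. For every weight sequence, induction on (2) gives $\langle\boldsymbol\lambda,\boldsymbol\varphi_i^t\rangle\le Z_i^t$. Therefore
$$\min_{k\in\mathcal K}\tilde\varphi_i^t(k)\le\langle\boldsymbol\lambda,\tilde{\boldsymbol\varphi}_i^t\rangle\le Z_i^{t-1}+\xi_i^t\le\max_jZ_j^t.\tag{11}$$
The right-hand side does not depend on the weights. By (10), it exceeds $tR^*+4cH+c\sqrt{2tu}$ with probability at most $e^{-u}$. Take $u=\log(t(t+1)/\zeta)$, sum over $t$, and apply (3). □

### C. Proof of Theorem 2

Let $\omega^t=\max_{k,i,j}|\varphi_i^t(k)-\varphi_j^t(k)|$. By Lemma 1, a slot takes $\omega$ to at most $\omega/2+2cH$, and a block of epoch $m$ takes it to at most $\omega/2+2cHQ_m$. Since $\omega^0=0$ and $Q_m$ is nondecreasing,
$$\omega\le4cHQ_m\quad\text{at the start of epoch $m$ and of each of its blocks.}\tag{12}$$
This holds whatever the estimates $\hat{\mathcal I}_i$ are. Call an epoch *correct* if $\hat{\mathcal I}_i=\mathcal I^*$ for all $i$.

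*Lemma 3:* If $2^m\ge\max(\log_2Q_m,\,12c/\beta)$, then epoch $m$ is incorrect with probability at most $K\exp(-2^{m-1}MH\beta)$.

*Proof:* Let $s_0$ be the last synchronization round, and $s_r$ the last round in which agent $r$ is probed. By (12) and Lemma 1,
$$\omega^{s_0}\le2^{-2^m}\,4cHQ_m+4cH\le8cH,$$
and further slots preserve this bound. While $r$ is probed, it listens to itself, so $\varphi_r(k)$ changes by exactly its own log-likelihood ratios. Put
$$\Sigma(k)=\sum_{r=1}^M\ \sum_{t=s_{r-1}+1}^{s_r}\mathcal L_r^t(k).$$
Pass from agent $i$ to agent $1$ at time $s_0$, from $r$ to $r+1$ at time $s_r$, and back to $i$ at time $s_M$. Each of these $M+1$ changes costs at most $8cH$, so
$$\varphi_i^{s_M}(k)-\varphi_i^{s_0}(k)\ge\Sigma(k)-12cHM.$$
For $k\in\mathcal I^*$, the left-hand side is zero. The epoch is thus correct if $\Sigma(k)>12cHM$ for all $k\in\mathcal K$. The terms of $\Sigma(k)$ belong to distinct rounds and are independent, so
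$$\mathbb P\big(\Sigma(k)\le12cHM\big)\le e^{6cHM}\,\mathbb E\,e^{-\Sigma(k)/2}\le e^{6cHM-2^mMH\beta}\le e^{-2^{m-1}MH\beta}.$$
A union bound over $k$ finishes the proof. □

Write $G^t=\min_i\min_{k\in\mathcal K}\varphi_i^t(k)$.

*Lemma 4:* Fix $u>0$ and a finite or infinite run of consecutive epochs that share a value $Q$ and begin after round $s$. Let $n_t$ count the synchronization and probing rounds in $(s,t]$. Outside an event of probability at most $e^{-u}$, if all epochs of the run are correct, then every round $t$ of the run satisfies
$$G^t\ge G^s+(t-s)\Big(R^*-\frac{12c}Q\Big)-2cn_t-2cQH-cQ^2H\log|\mathcal K|-\frac{cQu}2.$$

*Proof:* Put $B=QH$, $\eta=1/(cHQ^2)$, and
$$\Phi(\boldsymbol\varphi)=-\frac1\eta\log\sum_{k\in\mathcal K}e^{-\eta\varphi(k)}.$$
This function is concave, its gradient lies in $\Delta\mathcal K$, and
$$\min_k\varphi(k)-\eta^{-1}\log|\mathcal K|\le\Phi(\boldsymbol\varphi)\le\min_k\varphi(k).\tag{13}$$
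The derivative of $\boldsymbol\lambda=\nabla\Phi$ in a direction $\boldsymbol w$ has entries $-\eta\lambda_k(w_k-\langle\boldsymbol\lambda,\boldsymbol w\rangle)$. By Cauchy–Schwarz, its $\ell_1$ norm is at most $\eta\|\boldsymbol w\|_\infty$. Hence
$$\|\nabla\Phi(\boldsymbol\varphi)-\nabla\Phi(\boldsymbol\varphi')\|_1\le\eta\|\boldsymbol\varphi-\boldsymbol\varphi'\|_\infty.\tag{14}$$
Let $z_i^t=\Phi(\boldsymbol\varphi_i^t)$ and $\Gamma^t=\min_iz_i^t$. By concavity and (2), every round satisfies
$$\Gamma^t-\Gamma^{t-1}\ge-c\ge R^*-2c.\tag{15}$$

*One block.* Suppose block $\ell$ of the run begins after round $\tau$, and put $\boldsymbol\lambda_\ell=\nabla\Phi(\boldsymbol\varphi_1^\tau)$. Run (5) from $\boldsymbol0$, with this vector, on the samples of the block's $B-H$ greedy rounds. Let $Y_\ell$ be the smallest entry of the result. These definitions do not require the epoch to be correct.

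By (12) and Lemma 1, all vectors $\boldsymbol\varphi_j^{t-1}$ and $\tilde{\boldsymbol\varphi}_j^t$ in the block are within $5cB$ of $\boldsymbol\varphi_1^\tau$ in the sup norm. Since $5\eta c^2B=5c/Q$, the mean value theorem and (14) give
$$\Phi(\tilde{\boldsymbol\varphi}_j^t)\ge z_j^{t-1}+\xi_j^t-5c/Q,\qquad\xi_j^t=\langle\boldsymbol\lambda_\ell,\boldsymbol{\mathcal L}_j^t\rangle.$$
In a correct epoch, (6) equals $\exp(-\eta\Phi(\tilde{\boldsymbol\varphi}_j^t))$, so agent $i$ listens to a maximizer of $\Phi(\tilde{\boldsymbol\varphi}_j^t)$ over $\mathcal N_i$. By concavity, every greedy round then satisfies
$$\boldsymbol z^t\ge T(\boldsymbol z^{t-1}+\boldsymbol\xi^t)-5c/Q.$$
Iterating this, and losing at most $cH$ in the initial slot, we obtain
$$\Gamma^{\tau+B}\ge\Gamma^\tau+Y_\ell-6cH.\tag{16}$$

*All blocks.* Given the history $\mathcal F_\tau$, the vector $\boldsymbol\lambda_\ell$ is fixed and the block's samples are fresh. By (10),
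$$\mathbb E[Y_\ell\,|\,\mathcal F_\tau]\ge(B-H)R^*-4cH\ge BR^*-5cH.$$
With $\gamma=2/(cQ)$, the second part of (10) yields
$$\mathbb E\big[e^{-\gamma(Y_\ell-BR^*+6cH)}\,\big|\,\mathcal F_\tau\big]\le e^{-\gamma cH+\gamma^2c^2B/2}=1.$$
The running product of these exponentials is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, with probability at least $1-e^{-u}$,
$$\sum_{\ell\le n}Y_\ell\ge n(BR^*-6cH)-cQu/2\qquad\text{for all }n.$$

Apply (16) to the at most $(t-s)/B$ blocks completed by round $t$, and (15) to the at most $n_t+B$ remaining rounds. This gives
$$\Gamma^t\ge\Gamma^s+(t-s)(R^*-12c/Q)-2c(n_t+B)-cQu/2.$$
The lemma follows from (13). □

*Proof of part (a).* Put
$$X=\log_2Q+\frac{12c}\beta+\frac{2\log(4K/\zeta)}{MH\beta},$$
and let $m_0$ be the least integer with $2^{m_0}\ge X$. Since $Q\ge20$, we have $X>4$ and $m_0\ge3$. By Lemma 3, some epoch $m\ge m_0$ is incorrect with probability at most
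$$K\sum_{n\ge0}\Big(\frac\zeta{4K}\Big)^{2^n}\le\frac\zeta2.$$
Apply Lemma 4 to these epochs with $u=\log(2K/\zeta)$. The total failure probability is at most $\zeta$.

Epoch $m$ has $(Q+1)(M+1)H2^m$ rounds. The run therefore begins after round
$$s=(Q+1)(M+1)H(2^{m_0}-2)\le3.15\,QMHX,$$
so that $s+1+QH<4QMHX$. If round $t$ lies in epoch $m\ge m_0$, then
$$\frac{n_t}t\le\frac{2^{m+1}-2}{(Q+1)(2^m-2)}\le\frac3Q.$$

Let $t\ge N(\zeta)$, which implies $t-1>s$. Using $G^s\ge-cs$, $\tilde\varphi_i^t(k)\ge G^{t-1}-c$, and $R^*\le c$, we get
$$\tilde\varphi_i^t(k)\ge tR^*-\frac{18ct}Q-2c\Big[s+1+QH+\tfrac12Q^2H\log|\mathcal K|+\tfrac14Qu\Big].$$
By (7), the bracket is smaller than $N(\zeta)/Q\le t/Q$. Hence $\tilde\varphi_i^t(k)>t(R^*-20c/Q)\ge t(R^*-\epsilon)$, and (3) proves the claim.

*Proof of part (b).* Apply Lemma 4 to each epoch $m$ separately, with $u=m$. By Lemma 3 and the Borel–Cantelli lemma, almost surely all but finitely many epochs are correct and satisfy the bound of Lemma 4.

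Epoch $m$ has $(m+2)(M+1)H2^m$ rounds, so throughout such an epoch the loss relative to growth at rate $R^*$ is $O(2^m)$. Summing over epochs gives $G^t\ge tR^*-O(2^m)$ for $t$ in epoch $m$. Since $t\ge m2^{m-1}$, we obtain $\liminf_tG^t/t\ge R^*$. Inequality (3) and Theorem 1, with $\zeta$ arbitrarily small, give the limit. □

### D. Proof of Theorem 3

Fix $i$ and put $p_j(k)=\tilde\nu_j^t(k)/\tilde\nu_j^t(\hat k_i)$. Rule (8) keeps the masses on $\mathcal I^*$ equal and gives
$$\varphi_i^t(k)=\delta\tilde\varphi_i^t(k)+(1-\delta)\log\frac{\min_{j\in\mathcal N_i}p_j(k^*)}{\min_{j\in\mathcal N_i}p_j(k)}.$$
The last ratio lies between the smallest and largest values of $p_j(k^*)/p_j(k)=e^{\tilde\varphi_j^t(k)}$ over $\mathcal N_i$. Thus coordinate $k$ obeys (2) with some $\boldsymbol W^t(k)\in\mathcal W$, whatever the estimates $\hat k_i$ are. For any rule with this property, the argument for (11) with $\boldsymbol\lambda=\boldsymbol e_k$ gives $\tilde\varphi_i^t(k)\le\max_jZ_j^t$. Now (10) and the Borel–Cantelli lemma prove (c).

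The proofs of (12) and Lemma 3 treat one coordinate at a time, so they remain valid. In a correct epoch, $p_j(k^*)=1$. Each greedy round then applies exactly the map $T$ to the vector $(\tilde\varphi_j^t(k))_j$. The proof of Lemma 4 therefore applies with $\mathcal K$ replaced by $\{k\}$, with $\Phi(\boldsymbol\varphi)=\varphi(k)$, and with $h(\boldsymbol e_k)$ in place of $R^*$. The term $\log|\mathcal K|$ vanishes.

Repeat the last two arguments of Appendix C for each $k$, using $\tilde\nu_i^t(k)\le e^{-\tilde\varphi_i^t(k)}$. The choice $u=\log(2K/\zeta)$ covers the union bound over $k$. This proves (a) and the lower bound on the rate in (b). In particular, $\tilde\nu_i^t(k^*)\to1/|\mathcal I^*|$ in (b), so (c) supplies the matching upper bound. □

### E. Proof of Proposition 2

(a) The first inequality is in Lemma 2, and the last is immediate. Let $\boldsymbol U^0=\boldsymbol0$ and $\boldsymbol U^t=\delta\boldsymbol U^{t-1}+\boldsymbol\xi^t$. On the complete graph, induction gives
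$$Z_i^t=\delta U_i^t+(1-\delta)\sum_{\tau\le t}\max_jU_j^\tau.$$
Since $\boldsymbol U^t$ has the law of $\sum_{\tau\le t}\delta^{\tau-1}\boldsymbol\xi^\tau$, the middle inequality is an equality there. Removing edges can only decrease $T$, which proves the inequality in general.

If $\boldsymbol\lambda$ is degenerate, the two ends of (9) coincide. Otherwise, almost surely each agent $j$ fails to maximize $\xi_j^t$ in some round, so the last inequality is strict.

To treat the first inequality, put $S_j=\sum_{\tau=t+1}^{t+n}\xi_j^\tau$. We have $Z_j^{t+n}\ge Z_j^t+S_j$ for every $j$. Using the oscillation bound at times $t$ and $t+n$,
$$Z_r^{t+n}-Z_r^t\ge\max(S_r,\,S_j-8cH).$$
Taking expectations and averaging over consecutive windows gives
$$nh(\boldsymbol\lambda)\ge n\,\mathbb E\xi_r^1+\mathbb E(S_j-S_r-8cH)_+.\tag{17}$$
Let $r$ maximize $\mathbb E\xi_r^1$. If $\boldsymbol\lambda$ is not degenerate, then $\mathbb P(\xi_j^1-\xi_r^1\ge x)>0$ for some $j$ and $x>0$. The last term of (17) is positive once $nx>8cH$.

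(b) Choose $\boldsymbol\lambda$ with $\max_j\langle\boldsymbol\lambda,\boldsymbol I_j\rangle=\Pi^*$. Given weights that are independent of the data, $\langle\boldsymbol\lambda,\tilde{\boldsymbol\varphi}_i^t\rangle$ is a sum of $t$ independent terms, each bounded by $c$ and with mean at most $\Pi^*$. Hoeffding's inequality, the Borel–Cantelli lemma, and (3) give the first claim. The second follows from (a), applied to a minimizer of $h$.

(c) Drop the argument $k$ and the time index. Let $r$ be any maximizer of $I_r$, and let $j\ne r$. Since $I_r>0$ and $\mathbb Ee^{-\mathcal L_r}=1$, we have $\mathbb P(\mathcal L_r<0)>0$. Since $I_j\ge0$, we have $\mathbb P(\mathcal L_j\ge0)>0$. By independence, $\mathbb P(\mathcal L_j>\mathcal L_r)>0$. An almost surely maximal agent would maximize $I_r$, so $\boldsymbol e_k$ is not degenerate and (a) applies.

Now let $c\le1/2$. Then
$$I_r=\mathbb E[\mathcal L_r+e^{-\mathcal L_r}-1]\le\mathbb E\mathcal L_r^2\le\operatorname{Var}\mathcal L_r+I_r/2,$$
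so $\sigma^2:=\operatorname{Var}(\mathcal L_j-\mathcal L_r)\ge I_r/2$. Take $n=\lceil(128cH/\sigma)^2\rceil\le2^{15}c^2H^2/\sigma^2$, and let $V$ be $S_j-S_r$ minus its mean. Then $\mathbb EV^2=n\sigma^2$ and
$$\mathbb EV^4\le3n^2\sigma^4+16c^2n\sigma^2\le4n^2\sigma^4.$$
Hölder's inequality gives $\mathbb E|V|\ge\sigma\sqrt n/2$, and hence $\mathbb E|S_j-S_r|\ge\sigma\sqrt n/4$. Both sums have nonnegative mean, so (17) implies
$$nh(\boldsymbol e_k)\ge\mathbb E\max(S_r,S_j)-8cH\ge\sigma\sqrt n/8-8cH\ge8cH.$$
Thus $h(\boldsymbol e_k)\ge\sigma^2/(2^{12}cH)\ge I_r/(2^{13}cH)$. □

### F. Proof of Proposition 3

(a) Suppose all agents begin a round with the same log-odds, as they do initially. If the three labels agree, all log-odds move by $b$ or all move by $-a$. Otherwise, each agent has positive divergence exactly to the neighbors with the opposite label, and it listens to one of them. Since $\delta=1/2$, all log-odds then move by $(b-a)/2$.

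The agents therefore stay in agreement, and their common log-odds is a random walk with mean step
$$0.729b-0.001a+0.27\,\frac{b-a}2=0.864b-0.136a.$$
This is negative because $b<1/17$ and $a>0.4$. The strong law of large numbers proves the claim.

(b) Let the labels equal $1$ with probability $p=1-q$. Let $g_n$ be the expected minimum of $n$ independent copies of $\sum_{t\ge1}2^{-t}y^t$. Then $g_1=p$, and conditioning on the first digits gives
$$g_2=\frac{p^2+2pq\,g_1}{1+2pq},\qquad g_3=\frac{p^3+3p^2q\,g_1+3pq^2g_2}{1+3pq}.$$
By the equality case of (9), $R^*=b-(a+b)g_3(0.1)$, where $g_3(0.1)=0.007453\ldots$

(c) Keep the likelihood functions, but draw the labels from a law $\mathbb P'$ with $p=0.1+C_1\epsilon$. The proofs of (10) and of the complete-graph formula use only that the increments are bounded and i.i.d. Hence $\max_jZ_j^t/t\to b-(a+b)g_3(p)$ in $\mathbb P'$-probability. The formulas above give $g_3'(0.1)>0$. For a suitable constant $C_1$ and all small $\epsilon$, this limit is therefore below $R^*-\epsilon$, and $R^*-\epsilon>0$.

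Consequently, the event
$$E_t=\big\{(\max_jZ_j^t)_++\log2\le t(R^*-\epsilon)\big\}$$
has $\mathbb P'(E_t)\ge1/2$ for all $t\ge t_0(\epsilon)$. By (3) and (11), the guarantee fails on $E_t$ for every choice of weights. Thus $\mathbb P(E_t)\le\zeta$ for $t\ge N(\zeta)$. At $t=\max(t_0,\lceil N(\zeta)\rceil)$, the data processing inequality gives
$$3t\,D_{\rm KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(0.1)\big)\ge\tfrac12\log(1/\zeta)-\log2.$$
The divergence is $O(\epsilon^2)$. Letting $\zeta\to0$ proves the claim. □

## References

[1] T. AlShammari, C. Weeraddana, and M. Bennis, "BayGO: Decentralized Bayesian learning and information-aware graph optimization framework," *IEEE Trans. Signal Process.*, 2024, doi: 10.1109/TSP.2024.3387277.

[2] A. Lalitha, T. Javidi, and A. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, 2018.

[3] A. Lalitha, X. Wang, O. Kilinc, Y. Lu, T. Javidi, and F. Koushanfar, "Decentralized Bayesian learning over graphs," 2019, arXiv:1905.10466.

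[4] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, "Distributed detection: Finite-time analysis and impact of network topology," *IEEE Trans. Autom. Control*, vol. 61, no. 11, 2016.

[5] A. Nedić, A. Olshevsky, and C. A. Uribe, "Nonasymptotic convergence rates for cooperative learning over time-varying directed graphs," in *Proc. Amer. Control Conf.*, 2015, arXiv:1410.1977.

[6] Y. İnan, M. Kayaalp, E. Telatar, and A. H. Sayed, "Social learning under randomized collaborations," in *Proc. IEEE Int. Symp. Inf. Theory*, 2022.

[7] A. Mitra, J. A. Richards, and S. Sundaram, "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience," 2019, arXiv:1907.03588.

[8] S. Oukaci, P. Rodríguez Farrés, and J. Cerquides, "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," 2026, arXiv:2610.13611.

[9] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," 2026, arXiv:2606.09176.

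[10] J.-M. Vincent, "Some ergodic results on stochastic iterative discrete events systems," *Discrete Event Dyn. Syst.*, vol. 7, 1997.

[11] G. Muniraju, C. Tepedelenlioglu, and A. Spanias, "Analysis and design of robust max consensus for wireless sensor networks," 2019, arXiv:1904.09377.

[12] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[13] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[14] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, 2013.
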